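\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bF}{\bar F}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\BB}{\mathbf{B}}

\title{Optimal NFT Auctions When the Seller Can Buy Back and Relist}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pseudonymous seller can bid in her own auction and, if she wins, list the item again knowing what everybody bid. Milionis, Hirsch, Arditi and Garimidi proposed to deter this by burning part of the price. We determine how much has to be burned. We consider second-price auctions with a reserve and an arbitrary burning rule, the same in every listing, and require that the seller gain nothing by cheating, whatever the number of bidders. Values are independent draws from a continuous distribution with finite mean, and bidders bid truthfully in every listing. If the burn depends on the winning bid, our upper bounds also assume that an indifferent winner bids as the seller asks.

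Without a reserve, the seller's expected revenue is at most her expected Shapley value, $\E[\frac13B_2+\frac16B_3+\frac1{10}B_4+\cdots]$, where $B_j$ is the $j$-th highest value. A similar formula holds for every reserve. One explicit fee, which does not depend on the number of bidders, attains the bound. It does so against any number of fake bids when the hazard rate is nonincreasing above the reserve, and against one fake bid per listing for every distribution with a density. We also find the exact worst-case guarantees of these auctions against any number of fake bids. For $n$ regular bidders the guarantee is an explicit fraction $\kappa_n$ of Myerson's revenue, with $\inf_n\kappa_n=\lim_n\kappa_n\approx0.723$. For general distributions and no reserve it is $1/3$ of the second-price revenue.
\end{abstract}

\section{Introduction}

On a blockchain, nothing separates the seller of a non-fungible token (NFT) from its bidders. She can enter her own auction under fresh addresses. The usual deterrent to such fake bids is the risk of winning, and here that risk is absent. If she wins, she pays herself, keeps the token, and lists it again, now knowing how much the highest real bidder will pay.

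Milionis, Hirsch, Arditi and Garimidi \cite{MHAG} drew attention to this repeated-auction attack. Their remedy is to \emph{remove} part of the price, by burning it or sending it to an outsider, so that buying back costs money. For distributions with a bounded inverse hazard rate, they propose a percentage fee that vanishes as the number of bidders grows. Their work leaves the optimal design problem open:
\begin{enumerate}
\item For a given distribution and number of bidders, how much revenue must be given up?
\item Which removal rule gives up the least?
\item How much of the classical auction revenue survives in the worst case?
\end{enumerate}
We answer these questions for the following mechanisms. Write $b_{(j)}$ for the $j$-th highest bid, taken to be $0$ if there are fewer than $j$ bids.

\begin{definition}[Reserve auction with removal]\label{def:mech}
A \emph{reserve auction} consists of a reserve $a\ge0$ and a symmetric measurable function $R$ of finitely many bids. If $b_{(1)}\ge a$, a highest bidder wins and pays $p(\bb)=\max\{a,b_{(2)}\}$. The seller receives the \emph{share} $R(\bb)\in[0,p(\bb)]$, and the rest is removed. If $b_{(1)}<a$, the seller keeps the item and $p(\bb)=R(\bb)=0$.
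\end{definition}

The share may depend on all bids, on their number, and on the value distribution. The case $a=0$ covers every bidder-incentive-compatible mechanism in the framework of \cite{MHAG} that treats equal bids equally.\footnote{Mechanisms in that framework always allocate. Suppose $i$ wins with $b_i<b_j$. With value $b_j$ he would have positive utility, so he and $j$ would both have positive utility at equal bids, which is impossible. Hence a highest bid wins, and Myerson's lemma gives the price. See also \cite{AS}.} We call a mechanism \emph{relist-proof} if, for every number of real bidders, no combination of fake bids and repeated listings benefits the seller (Definition~\ref{def:rp}).

Our first result is an upper bound (Theorem~\ref{thm:upper}). Let $\pi_k$ be the expected revenue of the second-price auction with $k$ bidders. With $n$ bidders and no reserve, a relist-proof auction pays the seller at most
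\[
\frac{\pi_0+\pi_1+\dots+\pi_n}{n+1}=\E\Big[\sum_{j\ge2}\frac{2}{j(j+1)}B_j\Big]
\]
in expectation, where $B_j$ is the $j$-th highest value. This is her expected Shapley value in the game in which a coalition containing her is worth its second-highest value and other coalitions are worth nothing. The bound extends to every reserve, and to a class of randomized mechanisms that may withhold the item (Proposition~\ref{prop:std}).

Our second result is a matching protocol (Theorem~\ref{thm:opt}). When the price is $x$, it removes
\begin{equation}\label{eq:gD}
g_D(x)=\int_a^x\Pr(v>x\mid v>y)\,dy,
\end{equation}
where $v$ is a value drawn from the distribution $D$. This fee meets the upper bound with equality for every $n$ at once. If $D$ has a density, the fee deters a seller with one fake bid per listing. If the hazard rate is also nonincreasing above the reserve, it deters any number of fake bids, even in an open English auction. This covers exponential and Pareto values, mixtures of exponentials, and Weibull values with shape at most one.

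We then allow any number of fake bids for other distributions and find the exact worst cases. For regular distributions, a reserve and a fee secure more than $72.2\%$ of Myerson's optimal revenue, and we give the tight constant for every $n\ge2$ (Theorem~\ref{thm:reg}). For general continuous distributions and no reserve, the tight constant is $1/3$ of the second-price revenue (Theorem~\ref{thm:third}).

Three ideas drive the results.
\begin{enumerate}
\item A fake bid drawn from $D$ looks like one more real bidder. If it wins, the seller can replay the same bids with two names exchanged and collect her share a second time. This relates the revenue with $n+1$ bidders to the revenue with $n$.
\item The fee \eqref{eq:gD} makes the seller indifferent, at every price, to pushing the last real bidder a little further. Every fake bid then breaks even, which is why the bound is met.
\item The seller's payoff is linear in the removal rule. A hard distribution can therefore be cut into simple pieces, each with its own rule.
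\end{enumerate}

As in \cite{MHAG}, every listing uses the same mechanism and bidders bid truthfully when the item returns. We do not bound mechanisms that run lotteries among unequal bids, or mechanisms that are not truthful for bidders. When the hazard rate is not nonincreasing and fake bids are unlimited, we obtain the worst-case constants and the best monotone fee (Proposition~\ref{prop:min}), but not the best removal rule for each distribution.

\subsection{Existing Fee Rules}\label{sec:existing}

NFT marketplaces commonly charge a fixed percentage of the price, and the fee of \cite{MHAG} has the same form. The optimal fee is not a percentage. For unit exponential values, and for Pareto values with tail $x^{-\tau}$, $\tau>1$, and reserve $a\ge1$, formula \eqref{eq:gD} gives respectively
\[
g_D(x)=1-e^{-(x-a)}\qquad\text{and}\qquad g_D(x)=\frac{x}{\tau+1}\Big(1-(a/x)^{\tau+1}\Big).
\]
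In both cases the marginal rate is $100\%$ at the reserve and then falls. In the Pareto case with $a=1$, the best possible revenue tends to the fraction $\tau/(\tau+1)$ of the second-price revenue as $n\to\infty$.

The analysis in \cite{MHAG} treats raising the price and buying back as separate attacks. A moderate fake bid combines them: it raises the price if it loses and buys information if it wins. This matters. Take values uniform on $[0,1]$, no reserve, and the fee $\alpha x$ with $\alpha<1$. By \eqref{eq:gain} below, a fake bid $s\in(0,1-\alpha]$ gains $n\int_0^sx^{n-1}(1-\alpha-x)\,dx>0$. The bid is always opened, so a deposit does not deter it. Our definition includes all such combinations.

\subsection{Related Academic Work}

The closest work is \cite{MHAG}, from which we take the removal rule, the attack, and the equilibrium notion. It gives no upper bound on revenue under this attack. Deterring fake bids with fees is an older idea. Wang, Hidv\'egi and Whinston \cite{WHW1,WHW2} propose a commission on the gap between the price and the reserve, including for multi-round auctions, and Gerding et al.\ \cite{GRDJ} study such fees with competing sellers. We know of no earlier optimality result over all removal rules.

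Credible auctions \cite{AL,FW,CFK}, shill-proof auctions \cite{KKR} and identity-compatible auctions \cite{Zeng} concern a seller who cheats within one auction. A winning fake bid costs her the sale there, and for regular distributions the English auction with Myerson's reserve is safe. Relisting removes that cost. Burning as a defense against fake bids also appears in transaction fee mechanisms \cite{Rough,CS}. In auctions with limited commitment \cite{MV,LMSZ}, an unsold item is offered again to strategic buyers at a reserve that the seller chooses anew. Here the mechanism is fixed and the seller acts through fake identities.

Pan, Mazorra, Schlegel and Mamageishvili \cite{PMSM} show that the second-price auction is the only symmetric, payment-normalized, truthful mechanism that always allocates and resists fake identities of \emph{bidders}. Our bound with $a=0$ therefore covers all such mechanisms. Their proof also adds one identity at a time. A uniform average over group sizes, equal to a Shapley value, arises for different reasons in the bargaining model of Stole and Zwiebel \cite{SZ}. Finally, a posted price guarantees exactly $1-(1-1/n)^n$ of Myerson's revenue for regular distributions \cite{DFK}. This tends to $0.632$ and is the natural baseline for Theorem~\ref{thm:reg}.

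\section{Properties and Impossibility Result}\label{sec:model}

Throughout, $D$ is a distribution on $[0,\infty)$ with finite mean and continuous distribution function $F$. We write $\bF=1-F$, and $\bar v\le\infty$ for the top of the support. If $D$ has a density $f$, its hazard rate is $h=f/\bF$. The value at quantile $u$ is $V(u)=F^{-1}(1-u)$, with $V(1)$ the bottom of the support. There are $n\ge1$ real bidders with independent values from $D$. Their profile is $\BB$, with order statistics $B_1\ge B_2\ge\cdots$ and $B_j=0$ for $j>n$.

The seller knows $D$ and $n$, has no value for the item, and plays the following game.
\begin{enumerate}
\item In the first round she adds finitely many sealed fake bids to the truthful real bids. All bids are binding.
\item If a real bidder wins, the game ends. Otherwise she still has the item and sees all bids. She may then list it again in the same mechanism, with new fake bids, any finite number of times.
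\item In these later rounds she may invite only some of the bidders. They bid truthfully, with one exception. She may ask the highest invited bidder to submit a different bid, and he agrees if this changes neither his probability of winning nor his expected payment.
\end{enumerate}
Her payoff is the sum of her shares minus the payments of her fake bids. The \emph{honest} strategy is to run one round without fake bids. Its expected payoff is $\rho_n=\E[R(\BB)]$.

\begin{definition}[Relist-proofness]\label{def:rp}
A mechanism is \emph{relist-proof} for $D$ if, for every $n\ge1$, no strategy of the seller has expected payoff above $\rho_n$.
\end{definition}

Against an honest seller, truthful bidding is dominant. A relist-proof auction is thus equilibrium-truthful in the sense of \cite{MHAG}, for every turnout. The mechanism may be tuned to a particular $n$, but it must be safe for the others too. A mechanism that knew $n$ exactly could detect fake bids by counting.

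Our protocols withstand both powers in item 3. The upper bounds use them sparingly. Selective invitations are used only in Proposition~\ref{prop:std}. The request to the winner matters only when the share depends on the winning bid, which it does not in \cite{MHAG} or in an English auction.

Define the \emph{Shapley revenue} with reserve $a$ as
\[
\Phi_n(a)=\E\Big[a\,\one\{B_1\ge a\}+\sum_{j\ge2}\frac{2}{j(j+1)}\,(B_j-a)^+\Big].
\]

\begin{theorem}[The Shapley bound]\label{thm:upper}
Every relist-proof reserve auction with reserve $a$ satisfies $\rho_n\le\Phi_n(a)$ for all $n$. This holds even if the seller is limited to two rounds and one fake bid per round.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. When the share does not depend on the winning bid, the attack uses only the price that the seller's own fake bid paid. Hiding the bids cryptographically therefore does not avoid the bound.

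Random or bid-dependent reserves do not help either, as long as no sale is confiscated entirely. Call an anonymous, possibly randomized mechanism \emph{standard} if it has three properties.
\begin{itemize}
\item The item goes to a highest bidder or stays with the seller. Only a winner pays, and he pays at most his bid. The seller's share lies between zero and that payment.
\item Truthful bidding maximizes each bidder's expected utility, whatever the other bids.
\item At every profile with a positive expected payment, the expected share is positive.
\end{itemize}

\begin{proposition}\label{prop:std}
For every relist-proof standard mechanism there is an $a\ge0$ such that $\rho_n\le\Phi_n(a)$ for all $n$.
\end{proposition}

The proof is in Appendix~\ref{app:std}.

\section{Optimal Guarantees and Our Proposed Protocol}

A \emph{fee} is a function $g$ on $[a,\infty)$ with $0\le g(x)\le x$. It defines the reserve auction whose share at price $x$ is $x-g(x)$, which we also denote by $R(x)$. The fee is \emph{monotone} if both $g$ and $R$ are nondecreasing. We define $g_D$ by \eqref{eq:gD} for $x<\bar v$, and as $0$ for $x\ge\bar v$.

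\begin{theorem}[The optimal fee]\label{thm:opt}
Let $D$ have a density and let $a<\bar v$. The fee $g_D$ gives $\rho_n=\Phi_n(a)$ for every $n$. Moreover:
\begin{enumerate}
\item No strategy with at most one fake bid in the first round is profitable.
\item If the hazard rate is nonincreasing on $[a,\infty)$, then $g_D$ is monotone and the auction is relist-proof.
\end{enumerate}
\end{theorem}

Raising a reserve to the bottom of the support can only increase $\Phi_n$. So if the hazard rate is nonincreasing on the support, the optimal revenue over all relist-proof reserve auctions and standard mechanisms is exactly $\sup_a\Phi_n(a)$.

Next, call $D$ \emph{regular} if it has a density and its revenue curve $P(u)=uV(u)$ is concave. Let $\OPT_n$ be the optimal revenue with a trusted seller \cite{Myerson}. For $n\ge2$, put
\[
A(q)=1-(1-q)^n,\qquad C(q)=\frac12+\int_0^1y(1-qy)^{n-1}\,dy.
\]
On $[0,1]$, the function $A$ increases from $0$ to $1$ and $C$ decreases strictly from $1$. They cross at a single point $q_n\in(0,1)$. Let $\kappa_n=A(q_n)=C(q_n)$.

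\begin{theorem}[The price of relisting]\label{thm:reg}
Let $n\ge2$.
\begin{enumerate}
\item For every regular $D$, some reserve and monotone fee are relist-proof and give $\rho_n\ge\kappa_n\OPT_n$.
\item For every $\varepsilon>0$ there is a regular $D$ for which every relist-proof reserve auction or standard mechanism has $\rho_n\le(\kappa_n+\varepsilon)\OPT_n$.
\item We have $\kappa_n\ge\kappa$ and $\kappa_n\to\kappa$, where $\kappa=1-e^{-\lambda}\approx0.72296$ and $\lambda\approx1.2836$ is the solution of $1-e^{-\lambda}=\frac12+\int_0^1ye^{-\lambda y}\,dy$.
\end{enumerate}
\end{theorem}

For example, $\kappa_2=(11+\sqrt{13})/18\approx0.811$. The last theorem returns to the setting of \cite{MHAG}, where the item is always sold and the benchmark is $\E[B_2]$. It needs no condition on the shape of $D$.

\begin{theorem}[Auctions that always sell]\label{thm:third}
For every continuous $D$ with finite mean, there is a relist-proof reserve auction with $a=0$ and $\rho_n\ge\frac13\E[B_2]$ for all $n$. Among auctions with $a=0$, the constant is optimal for every $D$ when $n=2$, and in the worst case over $D$ for each $n\ge2$.
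\end{theorem}

Theorems~\ref{thm:reg} and~\ref{thm:third} are proved in Appendices~\ref{app:reg} and~\ref{app:third}. The auction of Theorem~\ref{thm:third} uses binding sealed bids. The monotone fees of Theorems~\ref{thm:opt} and~\ref{thm:reg} can also be run in the open, without cryptography:
\begin{enumerate}
\item The token's contract fixes the reserve $a$ and the fee $g$ for all listings.
\item A price clock rises from $a$. A bidder stays in while his locked funds cover the price, and exits are public and final.
\item When one bidder remains, he receives the NFT and pays the current price $x$.
\item The seller receives $x-g(x)$, and $g(x)$ is removed.
\end{enumerate}
They can equally be run by commit and reveal, provided that a bid $b\ge a$ which is left unopened, or wins and is left unpaid, forfeits at least $g(b)$. If $g$ is bounded, a uniform deposit of $\sup g$ suffices.

\section{Protocol Analysis}

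This section proves Theorem~\ref{thm:opt} and the claims about the two implementations. We assume that $D$ has a density and that $a<\bar v$.

\subsection{Fake Bids and Repeated Auctions Together}

For a fee $g$, let
\[
\psi(x)=\bF(x)R'(x)-f(x)g(x).
\]
The first term is the gain from pushing the last real bidder beyond $x$. The second is the fee lost if he quits there.

\begin{lemma}\label{lem:local}
Let $g$ be a fee that is locally absolutely continuous on $[a,\bar v)$. Suppose that $R$ is nondecreasing and that $\psi\le0$ almost everywhere on $[a,\bar v)$. Then no strategy with at most one fake bid in the first round is profitable. If $g$ is also nondecreasing, the auction is relist-proof. Both claims hold even if the seller knows who has the highest value and knows all the other values.
\end{lemma}

\begin{proof}
Buying back never earns money, and a real winner never pays more than $B_1$. If $B_1<a$, the seller's payoff is therefore at most $0$, her honest payoff. If $B_1\ge a$, all later rounds together earn at most $R(B_1)$.

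Condition on $B_1\ge a$ and on the extra information, and put $m=\max\{a,B_2\}$. Then $B_1$ is distributed as $D$ conditioned on exceeding $m$, and honesty earns $R(m)$. Let $s$ be the highest fake bid of the first round. If there is none, or if $s\le m$, the outcome is almost surely the honest one.

Suppose $s>m$. If $B_1>s$, the seller earns $R(s)$. If $B_1<s$, she buys back. With one fake bid she loses exactly $g(B_1)$. With several, the price is at least $B_1$, so she loses at least $g(B_1)$ when $g$ is nondecreasing. Her expected payoff is thus at most $\Psi(s)/\bF(m)$, where
\[
\Psi(s)=R(s)\bF(s)+\int_m^s\big(R(x)-g(x)\big)f(x)\,dx.
\]
We have $\Psi(m)=R(m)\bF(m)$ and $\Psi'=\psi\le0$, which settles the case $s<\bar v$. For $s\ge\bar v$, including $s=\infty$, the bound is $\int_m^{\bar v}(R-g)f/\bF(m)$. This integral exists because the mean is finite, and it is at most $\lim_{t\uparrow\bar v}\Psi(t)\le\Psi(m)$.
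\end{proof}

For monotone fees, the same proof covers both implementations. In the clock auction, fix the losing values. Let $s\in[m,\infty]$ be the price at which the auction would end if the last real bidder never quit. The item is sold at $s$ if $B_1>s$, and is otherwise bought back at a price of at least $B_1$. Under commit and reveal, let $s$ be the highest committed fake bid. If $B_1>s$, the price is at most $\max\{m,s\}$. If $B_1<s$, the seller either honors that bid or forfeits at least $g(s)$. Either way she loses at least $g(B_1)$ and later earns at most $R(B_1)$.

\subsection{The Smallest Monotone Fee}

For a monotone fee, the bound in the proof above is approached by placing one fake bid $s\in(a,\bar v)$ and, after buying back, relisting with a fake bid just below $B_1$. Given that a particular bidder is highest, the event $m\le x$ concerns the other $n-1$ values. Averaging $\Psi(s)-\Psi(m)=\int_m^s\psi$ therefore shows that the gain over honesty approaches
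\begin{equation}\label{eq:gain}
n\int_a^sF(x)^{n-1}\psi(x)\,dx-g(a)F(a)^n.
\end{equation}
The last term is the cost of winning when no real bid meets the reserve. This identifies the best monotone fee whatever the shape of the hazard rate.

\begin{proposition}\label{prop:min}
Suppose $f>0$ on $(a,\bar v)$. A monotone fee is relist-proof if and only if $\psi\le0$ almost everywhere on $[a,\bar v)$. Among such fees, the pointwise smallest on $[a,\bar v)$ is the solution $g^*$ of
\[
g'(x)=\big(1-g(x)h(x)\big)^+,\qquad g(a)=0.
\]
\end{proposition}

\begin{proof}
Monotone fees are $1$-Lipschitz, so Lemma~\ref{lem:local} gives sufficiency. For necessity, set $\chi=(\psi/f)\circ F^{-1}$, which is locally integrable on $[F(a),1)$. Since \eqref{eq:gain} is nonpositive, for every $z\in(F(a),1)$ and every $n$,
\[
\int_{F(a)}^z\frac{ny^{n-1}}{z^n}\,\chi(y)\,dy\le g(a)\Big(\frac{F(a)}z\Big)^n.
\]
The kernel is an increasing probability density on $[0,z]$ that concentrates at $z$ as $n\to\infty$. Hence $\chi(z)\le0$ at every Lebesgue point $z$, and $\psi\le0$ almost everywhere.

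The differential equation has a unique absolutely continuous solution on $[a,\bar v)$, because $h$ is locally integrable there. Extend it by a constant beyond $\bar v$. It satisfies $0\le g^{*\prime}\le1$ and $1-g^{*\prime}\le g^*h$, so it is monotone and relist-proof. Any other such fee has $g(a)\ge0$ and $g'\ge(1-gh)^+$. On an interval where $g<g^*$, this gives $g'\ge g^{*\prime}$, so $g$ can never fall below $g^*$.
\end{proof}

If $1/h\le M$ on $(a,\bar v)$, as is assumed in \cite{MHAG}, then $g^*$ stops growing before it exceeds $M$. In that case at most $M$ is ever removed, and a deposit of $M$ suffices.

\subsection{Final Proof of Theorem~\ref{thm:opt}}

Let $G(u)=\Pr(\mathrm{Bin}(n,u)\ge2)$ and $H(u)=\frac1u\int_0^uG$. Lemma~\ref{lem:shapley} in Appendix~\ref{app:upper} shows that
\begin{equation}\label{eq:PhiH}
\Phi_n(a)=a\Pr(B_1\ge a)+\int_a^{\bar v}H(\bF(y))\,dy.
\end{equation}

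\begin{proof}
For $x<\bar v$ we have $g_D(x)=\bF(x)\int_a^xdy/\bF(y)$. Hence $0\le g_D(x)\le x-a$ and $g_D'=1-g_Dh$. It follows that $R'=g_Dh\ge0$ and $\psi=0$. Since $R(x)=x$ for $x\ge\bar v$, the share is nondecreasing everywhere. Lemma~\ref{lem:local} gives item 1.

If $h$ is nonincreasing, write
\[
g_D(x)=\int_0^{x-a}\exp\Big(-\int_{x-t}^xh\Big)\,dt.
\]
Both the integrand and the range are nondecreasing in $x$. So $g_D$ is monotone, and Lemma~\ref{lem:local} gives item 2.

Finally, $R(x)=a+\int_a^{\bar v}\big(1-\bF(x)/\bF(y)\big)^+dy$ for $a\le x<\bar v$. For $n\ge2$, the quantile $Q=\bF(B_2)$ has distribution function $G$, so $\E(1-Q/u)^+=H(u)$. Taking expectations yields $\rho_n=\Phi_n(a)$ by \eqref{eq:PhiH}. For $n=1$, both sides equal $a\bF(a)$.
\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Fix the reserve $a$ and put $q=\bF(a)$. With $k$ bidders, let $A_k=1-(1-q)^k$ be the probability of a sale and let $e_k=\E(B_2-a)^+$. The expected price is then $\pi_k=aA_k+e_k$.

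\begin{lemma}\label{lem:shapley}
We have $\Phi_n(a)=aA_n+\frac1{n+1}\sum_{k=0}^ne_k$, and \eqref{eq:PhiH} holds.
\end{lemma}

\begin{proof}
Draw $y$ uniformly from $[0,1]$, and put each bidder in a set $T$ independently with probability $y$. Let $Z$ be the second-highest value in $T$, or $0$ if $|T|<2$. We compute $\E(Z-a)^+$ in three ways.

First, $|T|$ is uniform on $\{0,\dots,n\}$, which gives $\frac1{n+1}\sum_ke_k$. Second, the $j$-th highest bidder is second in $T$ with probability
\[
\int_0^1(j-1)y^2(1-y)^{j-2}\,dy=\frac2{j(j+1)},
\]
which gives the sum in the definition of $\Phi_n$. Third, $\Pr(Z>x)=\int_0^1G(y\bF(x))\,dy=H(\bF(x))$, which gives the integral in \eqref{eq:PhiH}.
\end{proof}

The set $T$ is distributed as the seller's predecessors in a random ordering of all participants. This is why $\Phi_n(0)$ is her expected Shapley value.

\paragraph{The attack.}
Fix $n\ge1$ and $\varepsilon>0$. Let $Q_0,\dots,Q_n$ be independent and uniform on $(0,1)$. The real values are $v_i=V(Q_i)$ for $i\ge1$, and the seller submits the fake bid $s=V(Q_0)$. The first-round profile $\mathbf W=(s,v_1,\dots,v_n)$ is distributed as an honest profile with $n+1$ bidders. In expectation she therefore receives $\rho_{n+1}$, and by symmetry her fake bid pays $\pi_{n+1}/(n+1)$.

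Let $K$ be the number of bids in $\mathbf W$ above $a$. Let $E$ be the event that $s$ is the highest bid and $K\ge2$. On $E$ the seller has bought the item back. Let $i$ be the highest real bidder, so that $s>v_i>a$. If $Q_i+\varepsilon<1$, she relists with the single fake bid $V(Q_i+\varepsilon)<v_i$ and asks bidder $i$ to bid $s$. He wins at the same price with either bid, so he agrees. (If the share does not depend on the winning bid, she need not ask.) In all other cases she stops.

Up to the names of the bidders, the second-round profile is $\mathbf W$ with $Q_i$ replaced by $Q_i+\varepsilon$. As a function of the quantiles, $R$ is integrable on the unit cube, because it is bounded by the highest bid. Translation in each coordinate is continuous in $L^1$. Summing over the $n$ choices of $i$, her expected second-round share tends, as $\varepsilon\to0$, to
\[
\E[R(\mathbf W)\one_E]=\frac{\E[R(\mathbf W)\one\{K\ge2\}]}{n+1}\ge\frac{\rho_{n+1}-a\Pr(K=1)}{n+1}.
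\]
The equality is by symmetry. The inequality holds because $R=0$ when $K=0$ and $R\le a$ when $K=1$, almost surely.

\paragraph{The recursion.}
The attack cannot earn more than $\rho_n$. Hence
\begin{equation}\label{eq:rec}
(n+2)\rho_{n+1}\le(n+1)\rho_n+\pi_{n+1}+a\Pr(K=1).
\end{equation}
Now $\Pr(K=1)=(n+1)q(1-q)^n=(n+1)(A_{n+1}-A_n)$. By Lemma~\ref{lem:shapley},
\[
\pi_{n+1}+a\Pr(K=1)=a\big[(n+2)A_{n+1}-(n+1)A_n\big]+e_{n+1}=(n+2)\Phi_{n+1}(a)-(n+1)\Phi_n(a).
\]
So \eqref{eq:rec} says that $(n+1)(\rho_n-\Phi_n(a))$ is nonincreasing in $n$. It is nonpositive at $n=1$, since $\rho_1\le aq=\Phi_1(a)$. \qed

\medskip
If the seller has to be deterred only when $n\ge n_0$, the same recursion gives $\rho_n\le\Phi_n(a)+\frac{n_0+1}{n+1}(\pi_{n_0}-\Phi_{n_0}(a))$ for $n\ge n_0$.

\section{Proof of Proposition~\ref{prop:std}}\label{app:std}

Write $\sigma(\bb)$, $p(\bb)$ and $R(\bb)$ for the probability of a sale, the expected payment and the expected share. For a profile $\cc$ of competing bids, with $\max\emptyset=0$, let
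\[
t(\cc)=\inf\{y>\max\cc:\sigma(y,\cc)=1\}.
\]
By truthfulness, a bidder's probability of winning is monotone in his bid. All bids $y>t(\cc)$ therefore win surely and have the same expected payment. That payment is at most each such $y$, so it is at most $t(\cc)$. Define
\[
a_0=\inf\{t(\cc):R(y,\cc)>0\text{ for some }y>t(\cc)\}.
\]

Suppose that an honest round at the profile $\BB$ leaves the item unsold. If $R(\BB)>0$, the seller earns a positive amount by listing it again. If $B_1>a_0$, there are $\cc$ and $y>t(\cc)$ with $t(\cc)<B_1$ and $R(y,\cc)>0$. These can be taken from a fixed sequence that approaches the infimum. She then earns a positive amount by inviting only the highest bidder, submitting $\cc$ as fake bids, and asking him to bid $y$. Relist-proofness thus implies that, for every $n$, almost surely
\begin{equation}\label{eq:nosale}
\sigma(\BB)<1\quad\Longrightarrow\quad R(\BB)=0\ \text{ and }\ B_1\le a_0.
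\end{equation}

Next suppose that $B_1<a_0$ and $\sigma(\BB)=1$, and let $\cc$ be the losing bids. Then $t(\cc)\le B_1$. Equality has probability zero, because values are independent and have no atoms. So $R(\BB)=0$ by the definition of $a_0$. Together with \eqref{eq:nosale}, this shows that $R(\BB)=0$ almost surely on $\{B_1<a_0\}$. The third property of standard mechanisms gives $p(\BB)=0$ there as well.

If $a_0\ge\bar v$, the revenue is zero and we are done. Otherwise let $a=\max\{y:F(y)=F(a_0)\}$. The following two facts hold for every number of bidders.
\begin{enumerate}
\item Almost surely, $p(\BB)=0$ when $B_1<a$. Indeed, $[a_0,a]$ has probability zero.
\item For almost every $\cc$ with independent entries from $D$, we have $t(\cc)\le m$, where $m=\max\{a,\max\cc\}$. Indeed, by \eqref{eq:nosale} and Fubini's theorem, $\sigma(y,\cc)=1$ for $D$-almost every $y>m$. Almost surely, every interval $(m,m+\delta)$ has positive probability.
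\end{enumerate}

These facts are all that Appendix~\ref{app:upper} needs. They imply that the fake bid pays at most $\pi_{n+1}/(n+1)$ in expectation and wins surely on $E$. They imply that $R=0$ when $K=0$ and $R\le a$ when $K=1$. Finally, the law of the bids that bidder $i$ faces in the second round is absolutely continuous with respect to $D^n$. So the second fact applies to them, and he is indifferent between $v_i$ and $s$. Hence \eqref{eq:rec} holds, and $\rho_n\le\Phi_n(a)$. \qed

\section{Proof of Theorem~\ref{thm:reg}}\label{app:reg}

We have $G=A-uA'$, so $G(u)/u^2=-(A(u)/u)'$. Also $\int_0^qG=qA(q)-2\int_0^quA'(u)\,du$. These give two identities:
\begin{align}
t\int_0^t\frac{G(u)}{u^2}\,du&=nt-A(t)\ge0,\label{eq:I1}\\
\frac{A(q)}q+\frac12\int_0^q\Big(\frac1{u^2}-\frac1{q^2}\Big)G(u)\,du&=\frac n2+\frac1{q^2}\int_0^quA'(u)\,du=nC(q).\label{eq:I2}
\end{align}

\paragraph{Item 1: the auction.}
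The mean is finite, so $P(0^+)=0$. Let $u^*\in(0,1]$ maximize $P$. Put $q=\min\{q_n,u^*\}$, take the reserve $a=V(q)$, and use the fee
\[
g(x)=\frac12\int_a^x\Big(1+\frac{\bF(y)^2}{q^2}\Big)\,dy.
\]
It is monotone, since $\frac12\le g'\le1$.

The map $w\mapsto V(q/w)=(w/q)P(q/w)$ is increasing and concave on $[1,\infty)$, because $P$ is concave. Its inverse $w(x)=q/\bF(x)$ is therefore convex on $[a,\bar v)$, and $h=w'/w$. For almost every $x$ in this interval,
\[
w'(x)g(x)\ge\frac12\int_a^x\big(1+w^{-2}\big)w'\,dy=\frac12\Big(w(x)-\frac1{w(x)}\Big).
\]
Dividing by $w(x)$ gives $gh\ge\frac12(1-w^{-2})=R'$. So $\psi\le0$, and the auction is relist-proof by Lemma~\ref{lem:local}.

\paragraph{Item 1: the revenue.}
Since $\rho_n=aA(q)+\int_a^\infty R'(x)\Pr(B_2>x)\,dx$, passing to quantiles gives
\begin{equation}\label{eq:revq}
\rho_n=V(q)A(q)+\frac12\int_0^q\Big(1-\frac{u^2}{q^2}\Big)G(u)\,|V'(u)|\,du.
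\end{equation}
The function $\bar P(u)=P(\min\{u,u^*\})$ is concave and nondecreasing, and vanishes at $0$. It thus has the standard representation $\bar P(u)=\int\min\{u,t\}\,d\mu(t)$, for a measure $\mu$ on $(0,u^*]$. By Myerson's theorem \cite{Myerson}, $\OPT_n$ is the expectation of the highest virtual value, truncated below at zero. That is,
\[
\OPT_n=\int_0^1\bar P'(u)A'(u)\,du=\int A(t)\,d\mu(t).
\]
On $(0,q]$ we have $V(u)=\int\min\{1,t/u\}\,d\mu(t)$. By Tonelli's theorem, $\rho_n=\int\rho(t)\,d\mu(t)$, where $\rho(t)$ is the right side of \eqref{eq:revq} with $\min\{1,t/u\}$ in place of $V(u)$. It suffices to show that $\rho(t)\ge\kappa_nA(t)$ for all $t\in(0,u^*]$.

If $t\ge q$, then $\rho(t)=A(q)$. Either $q=q_n$ and $A(q)=\kappa_n$, or $t=q=u^*$. The claim holds in both cases. If $t<q$, then \eqref{eq:I1} and \eqref{eq:I2} give
\begin{align*}
\rho(t)&=t\Big[\frac{A(q)}q+\frac12\int_t^q\Big(\frac1{u^2}-\frac1{q^2}\Big)G(u)\,du\Big]\\
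&\ge ntC(q)-\frac12\big(nt-A(t)\big)\\
&=C(q)A(t)+\Big(C(q)-\frac12\Big)\big(nt-A(t)\big).
\end{align*}
The last term is nonnegative, and $C(q)\ge C(q_n)=\kappa_n$. This proves item 1.

\paragraph{Item 2.}
The ratio
\[
-\frac{C'(q)}{A'(q)}=\frac{n-1}{n(1-q)}\int_0^1y^2\Big(\frac{1-qy}{1-q}\Big)^{n-2}dy
\]
is positive and increasing on $(0,1)$. Let $c$ be its value at $q_n$. Then $cA+C$ is maximized over $[0,1]$ at $q_n$, where it equals $(c+1)\kappa_n$.

For $0<\gamma\le1$, let $V_\gamma(u)=c+u^{-\gamma}/n$. For $\gamma<1$ this is the quantile function of a regular distribution with finite mean. Fix such a $\gamma$ and any reserve $a$, and let $q=\bF(a)\in(0,1]$. When there is a sale, the random variable that defines $\Phi_n(a)$ is a fixed convex combination of $a$ and the numbers $\max\{B_j,a\}$. Holding the bidders' quantiles fixed, it can only grow if we replace $a$ by $V_1(q)\ge a$ and $V_\gamma$ by $V_1\ge V_\gamma$. Formula \eqref{eq:PhiH}, whose proof does not use a finite mean, gives
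\[
\Phi_n(a)\le V_1(q)A(q)+\frac1n\int_0^q\frac{H(u)}{u^2}\,du.
\]
Exchanging the order of integration shows that $\int_0^qH(u)u^{-2}du=\frac12\int_0^q(u^{-2}-q^{-2})G(u)\,du$. By \eqref{eq:I2},
\[
\Phi_n(a)\le cA(q)+C(q)\le(c+1)\kappa_n.
\]

On the other hand, $\OPT_n\ge\E[B_2]=c+\E[Q^{-\gamma}]/n$, where $Q$ is the second-smallest of $n$ uniform variables. Since $\E[1/Q]=n$, this tends to $c+1$ as $\gamma\uparrow1$. Theorem~\ref{thm:upper} and Proposition~\ref{prop:std} now give item 2.

\paragraph{Item 3.}
Choose $q$ with $(1-q)^n=e^{-\lambda}$, so that $A(q)=\kappa$. For $y\in[0,1]$ we have $1-qy\ge(1-q)^y$, and hence $(1-qy)^{n-1}\ge e^{-\lambda y}$. So $C(q)\ge\kappa=A(q)$, which gives $q_n\ge q$ and $\kappa_n\ge\kappa$. Moreover, $\kappa_n\le\max\{A(u),C(u)\}$ for every $u$. At $u=\lambda/n$, both terms tend to $\kappa$. \qed

\section{Proof of Theorem~\ref{thm:third}}\label{app:third}

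\paragraph{The auction.}
Let $N_x$ be the number of bids above $x$. The price is $b_{(2)}=\int_0^\infty\one\{N_x\ge2\}\,dx$. We treat each level $x$ as a separate unit of money and decide how much of it the seller keeps. For $x<\bar v$ and $b\ge x$, define the \emph{rank} $y_x(b)=1-\bF(b)/\bF(x)\in[0,1]$. Put $\theta(y)=y-y^2/2$, which is increasing on $[0,1]$. Define
\[
R(\bb)=\int_0^{\bar v}R_x(\bb)\,dx,\qquad
R_x(\bb)=\begin{cases}0&\text{if }N_x\le1,\\ y_x(b_{(2)})&\text{if }N_x=2,\\ \theta\big(y_x(b_{(2)})\big)&\text{if }N_x\ge3.\end{cases}
\]
Then $0\le R(\bb)\le b_{(2)}$.

The seller's payoff is an integral over $x$ of \emph{level payoffs}. In each round, level $x$ gives her $R_x$, and costs her $1$ if a fake bid wins and $N_x\ge2$. Levels $x\ge\bar v$ can only cost her money. A level payoff is at most $\one\{x<B_1\}$, so we may exchange expectation and integration. It suffices to analyze each level $x<\bar v$ separately.

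Fix such an $x$ and the first-round fake bids. Condition on there being exactly $k$ real values above $x$. If $k\ge1$, their ranks are independent and uniform on $[0,1]$. Let $U_1\ge U_2$ be the top two, with $U_2=0$ if $k=1$.

\paragraph{Revenue.}
The honest level payoff is $0$ for $k\le1$, and has expectation $\E[U_2]=1/3$ for $k=2$. For $k=3$ its expectation is $\E[\theta(U_2)]=\frac12-\frac3{20}=\frac7{20}$, and it only increases with $k$. Hence
\[
\rho_n\ge\frac13\int_0^\infty\Pr(B_2>x)\,dx=\frac13\E[B_2].
\]

\paragraph{Relist-proofness.}
If $k=0$, no real bidder pays more than $x$, so the level payoff is at most $0$. Let $k\ge1$. If no first-round fake bid exceeds $x$, a real bidder wins at once and the level payoff is the honest one.

Otherwise, let $s$ be the rank of the highest fake bid. Almost surely, the seller buys back exactly when $U_1<s$. Later rounds then add at most $U_1$ at this level, since buying back earns nothing and a real winner pays at most $B_1$. There are two cases.
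\begin{itemize}
\item Suppose $k=1$ and exactly one fake bid exceeds $x$, so that $N_x=2$. The level payoff is $s$ if $U_1>s$, and at most $(U_1-1)+U_1$ otherwise. Its expectation is at most $s(1-s)+\int_0^s(2u-1)\,du=0$.
\item Otherwise $N_x\ge3$. The level payoff is $\theta(\max\{s,U_2\})$ if $U_1>s$, and at most $\theta(s)-1+U_1$ otherwise. Its expectation is at most
\[
J(s)=\E\big[\theta(\max\{s,U_2\})\big]-\int_0^s(1-u)\,ku^{k-1}\,du.
\]
For $s\in(0,1)$ we have $\Pr(U_2<s)=s^k+ks^{k-1}(1-s)$. Therefore
\[
J'(s)=(1-s)\big[\Pr(U_2<s)-ks^{k-1}\big]=(1-s)(1-k)s^k\le0.
\]
So $J(s)\le J(0)=\E[\theta(U_2)]$, which is at most the honest expected level payoff.
\end{itemize}
No level gains in expectation, so the auction is relist-proof.

\paragraph{Optimality of the constant.}
By Theorem~\ref{thm:upper}, every relist-proof auction with $a=0$ has
\[
\rho_n\le\Phi_n(0)\le\frac13\E[B_2]+\frac23\E[B_3].
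\]
For $n=2$, the last term vanishes for every $D$. For general $n\ge2$, let a value be uniform on $[1,2]$ with probability $\varepsilon$, and uniform on $[0,\varepsilon^3]$ otherwise. Then $\E[B_2]\ge\varepsilon^2$ and $\E[B_3]\le\big(1+2\binom n3\big)\varepsilon^3$. Hence $\Phi_n(0)/\E[B_2]\to1/3$ as $\varepsilon\to0$. \qed

\end{document}
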